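# The Worst-Case Compactness of Competitive Districts, in One Election and in Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Plans with many competitive districts often look contorted. We determine, up to constant factors, how much compactness competitiveness can cost in the worst case. The state is a square with an arbitrary population density, and districts are contiguous polygons that may cut through precincts. Compactness is measured by the isoperimetric ratio, perimeter squared over area. Suppose that the state is tied in each of $m$ elections, and that $k\ge1$ of its $d\ge 2$ districts must have a vote share within $\delta\le 0.1$ of one half in all of them. We obtain two contrasting answers. For one election, the largest ratio that may have to be accepted is $\Theta(k)$. For two or more elections it is $\Theta\big(d\cdot\min\{m,\ \delta^{-2}\log(2+m\delta^2)\}\big)$, whatever the value of $k$. The main tool is an equipartition theorem: any $m$ absolutely continuous measures on the unit square can be divided exactly equally among $d$ simple polygons, each of perimeter $O(\sqrt m)$. This bound does not depend on $d$, and its order is optimal.

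## 1 Introduction

A districting plan divides a state into contiguous regions of nearly equal population. Reformers commonly ask two more things of it. Districts should be *compact*, since irregular shapes suggest manipulation. They should also be *competitive*, so that the map does not settle the election in advance.

Chuang, Hanguir and Stein [9] studied the task of drawing a prescribed number of competitive districts. They proved it NP-hard, and then solved real instances with a hill-climbing procedure that weighs competitiveness against the isoperimetric ratio. Placing every district in the 45–55% vote band visibly distorted their map of North Carolina, but had little effect on the compactness of their map of Arizona.

In this work we ask how large the conflict between the two terms of their objective can be. There are three reasons to ask.

1. A heuristic cannot tell us whether a contorted shape is forced by the electorate or is an accident of the search.
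2. As [9] points out, the desirable number of competitive districts is probably not the maximum. Choosing a number requires knowing how the cost grows with it.
3. The vote band in [9] refers to one election, while a plan lasts a decade. It is natural to require districts that were close in several past elections, or that are close in many forecast scenarios.

### 1.1 Contributions

We work in a continuous model in which the state is a square and districts may cut through precincts. For states that are tied in the given elections, and vote bands with $\delta\le0.1$, we find the worst-case price of $k$ competitive districts out of $d$ up to absolute constants (Theorem 1).

With one election the price is $\Theta(k)$, and the other $d-k$ districts can keep a bounded ratio. The same holds for the swing districts of [9], provided that swing voters outnumber the statewide margin and live wherever anyone lives. With $m\ge2$ elections, the first competitive district can cost as much as all $d$ of them, even under uniform population. The price is then $\Theta(dm)$ until $m$ reaches about $1/\delta^2$, and afterwards it grows only logarithmically in $m$.

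The main tool is Theorem 4, which divides any number of measures exactly equally among any number of connected pieces and bounds the perimeter of every piece.

## 2 Related Work

**Competitiveness and compactness.** Vote-band metrics were analyzed by DeFord, Duchin and Solomon [10], and swing districts were introduced in [9]. Both papers examine compactness experimentally. The closest theoretical work is by Alexeev and Mixon, who show that a small efficiency gap can force an arbitrarily large isoperimetric ratio [1]. Theorem 1 shows that competitiveness in a tied state is different, since its price is bounded independently of how the voters are arranged. The same authors show that majority-minority districts in a random model must cut many precincts [2]. The geometric step of our Theorem 3 is of that kind.

**Dividing several measures at once.** Two measures in the plane can be divided equally among $d$ convex regions [6, 14, 18], and Soberón [19] discusses what this means for districting. This handles only one election and gives no bound on the isoperimetric ratio (Section 7). Necklace splitting [3] and its higher-dimensional versions [7] handle many measures, but the shares are disconnected. For $d=2$, the polynomial ham sandwich theorem [22] and Crofton's formula give a bisecting curve of length $O(\sqrt m)$, again with disconnected sides. Hill [13] obtains connected fair shares by adding thin corridors, with no bound on their length. Kiwi, Spielman and Teng [15] and Steurer [21] bound the largest boundary in graph partitions that roughly balance several weights, without connectivity. To our knowledge, Theorem 4 is the first result to combine exact shares of arbitrarily many measures, connectivity, and a perimeter bound independent of $d$.

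**Techniques we borrow.** Lemma 3 is the splitting algorithm of Alon and Graur [4], which rests on Beck–Fiala rounding [5], run on a quadtree. The H-shaped trees in Lemma 4 are a standard circuit layout. Partitioning along a space-filling curve is common in parallel computing [23]. Appendix A.2 balances boundary length as an extra measure, as in [15, 21].

## 3 Preliminaries and Problem Formulation

### 3.1 Voting setting

We use the definitions of [9], with densities in place of cells. The state is $\Omega=[0,1]^2$. A *measure* always means a signed measure with an integrable density, so sets of small area have small measure. Logarithms are natural, and all implied constants are absolute.

The *population* is a nonnegative measure $\rho$ with $\rho(\Omega)=1$. An *election* writes $\rho=A+B$, where the nonnegative measures $A$ and $B$ count the two parties' voters. We record it by its margin $g=A-B$, so that $|g|\le\rho$. The election is *tied* if $g(\Omega)=0$. When swing voters are counted separately, $\rho=A+B+S$.

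### 3.2 Districtings and Competitive Districts

A *district* is a closed polygonal region with connected interior. A *$d$-districting* covers $\Omega$ by $d$ districts with disjoint interiors. It is *$\varepsilon$-valid* if every district has population between $(1-\varepsilon)/d$ and $(1+\varepsilon)/d$.

**Definition 1.** A district $D$ is *$\delta$-vote-band competitive ($\delta$-VBC)* if $|g(D)|\le2\delta\rho(D)$. It is *swing* if $|g(D)|\le S(D)$.

**Definition 2.** The *isoperimetric ratio* of $D$ is $J(D)=\operatorname{per}(D)^2/\operatorname{area}(D)$. It is always at least $4\pi$, and $4\pi/J(D)$ is the Polsby–Popper score.

### 3.3 The Price of Competitive Districts

**Definition 3.** Given a state with $m$ elections, take the infimum of $\max_iJ(D_i)$ over the $\varepsilon$-valid $d$-districtings in which at least $k$ districts are $\delta$-VBC in all $m$ elections. The *price* is the supremum of this quantity over all populations and all choices of $m$ tied elections.

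Throughout, we write
$$\kappa(m,\delta)=\min\{m,\ \delta^{-2}\log(2+m\delta^2)\}.$$

**Theorem 1 (Price of Competitiveness).** *Let $d\ge2$, $1\le k\le d$, $0<\delta\le\frac1{10}$ and $0<\varepsilon<\frac16$. The price is $\Theta(k)$ if $m=1$, and $\Theta(d\,\kappa(m,\delta))$ if $m\ge2$.*

The lower bounds are Theorems 2 and 3. The upper bounds are Theorems 5 and 6.

## 4 Lower bounds

**Theorem 2 (One Election).** *There is a tied state in which, for every $\delta<\frac12$, any $k$ populated $\delta$-VBC districts with disjoint interiors have ratios summing to at least $k^2$. The same holds for swing districts, in a tied state with $S=\rho/4$.*

**Theorem 3 (Many Elections).** *For $m\ge2$ and $0<\delta\le\frac1{10}$, there is a uniformly populated state with $m$ tied elections that has the following property. Every district of area at most $\frac7{12}$ that is $\delta$-VBC in all $m$ elections has perimeter $\Omega(\sqrt{\kappa(m,\delta)})$.*

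Under uniform population, a district of an $\varepsilon$-valid plan with $\varepsilon<\frac16$ has area at most $\frac7{6d}\le\frac7{12}$. So Theorem 3 gives $J=\Omega(d\kappa)$ for *each* competitive district.

*Proof of Theorem 2.* Place half of the population in the strip $x\le\frac14$ and let it vote for A. Place the other half in the strip $x\ge\frac34$ and let it vote for B. For the swing version, turn a quarter of the voters at every location into swing voters. A populated competitive district meets both strips, so its perimeter is at least $1$. The areas of $k$ such districts sum to at most $1$, so the reciprocals of the areas sum to at least $k^2$. ∎

We prove Theorem 3 through an intermediate statement, which forces a competitive district to spread over most of the state.

**Lemma 1 (Spreading).** *There is an absolute constant $c>0$ such that the following holds. Let $0<\delta\le\frac1{10}$ and $n=q^2\le c\,\kappa(m,\delta)$, and cut the uniformly populated square into a $q\times q$ grid. There are at most $m$ tied elections such that any district that is $\delta$-VBC in all of them has positive area in more than $3n/5$ cells.*

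The proof uses the net theorem [8, 12]: if a family of events in a finite probability space has VC dimension at most $v$, and $0<p\le\frac12$, then some set of $O(\frac vp\log\frac1p)$ points meets every event of the family that has probability at least $p$.

*Proof.* A vector $\xi\in\{\pm1\}^n$ with mean $\bar\xi$ defines a tied election, in which the margin per voter in cell $j$ is $(\xi_j-\bar\xi)/2$. For a district $D$, let $w_j$ be the fraction of its population in cell $j$, and put $v_j=w_j-1/n$. Its margin per voter in election $\xi$ is $\langle\xi,v\rangle/2$. Hence $D$ is not $\delta$-VBC if $\langle\xi,v\rangle>4\delta$.

Suppose that $D$ has positive area in at most $3n/5$ cells. Then $\|v\|_1\ge\frac45$. Let $b=\lfloor1/(50\delta^2)\rfloor$, which is at least $1/(100\delta^2)$. Divide the cells into $r=\lceil n/b\rceil$ blocks of size at most $b$, and choose $\xi$ uniformly at random.

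Let $u$ be the restriction of $v$ to one block. The variable $X=\langle\xi,u\rangle$ is symmetric, with $\mathbb EX^2=\|u\|_2^2$ and $\mathbb EX^4\le3\|u\|_2^4$. The Paley–Zygmund inequality gives
$$\Pr\big[X\ge\tfrac34\|u\|_2\big]\ \ge\ \tfrac12\cdot\tfrac13\big(\tfrac7{16}\big)^2\ >\ \tfrac1{32}.$$
Also $\|u\|_2\ge\|u\|_1/\sqrt b$. The blocks are independent, so with probability at least $32^{-r}$,
$$\langle\xi,v\rangle\ \ge\ \frac{3\|v\|_1}{4\sqrt b}\ \ge\ \frac3{5\sqrt b}\ >\ 4\delta .$$

Halfspaces in $\mathbb R^n$ have VC dimension $n+1$. By the net theorem, a single set of at most $C_0\,n\,64^r$ elections rules out every such $D$, where $C_0$ is absolute. It remains to check that this number is at most $m$ when $c$ is small.

If $n\le b$, then $r=1$ and the number is at most $64C_0cm\le m$. If $n>b$, put $x=m\delta^2$. From $b<n\le cm$ we get $x\ge1/(100c)$. Moreover $r\le2n/b\le200c\log(2+x)$, so $128^r\le\sqrt{2+x}$ for $c\le1/2000$. Since $n\le rb\le2^r\delta^{-2}$,
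$$C_0\,n\,64^r\le C_0\,\delta^{-2}\sqrt{2+x}\le\delta^{-2}x=m .$$
The last inequality holds because a small $c$ makes $x$ large. ∎

*Proof of Theorem 3.* Let $q=\lfloor\sqrt{c\kappa(m,\delta)}\rfloor$. Whenever we use fewer than $m$ elections, we repeat one of them.

Suppose first that $q<4$, so that $\kappa=O(1)$. Cut the state into three equal vertical strips. From left to right, give them the margins per voter $(1,\frac12)$, $(0,-1)$ and $(-1,\frac12)$ in two elections. Both elections are tied. A district that misses an outer strip has margins $(\pm t,\frac32t-1)$ for some $t\in[0,1]$, and these cannot both lie in $[-\frac15,\frac15]$. So a competitive district meets both outer strips and has perimeter at least $\frac23$.

Now suppose that $q\ge4$. Use the elections of Lemma 1, and let $D$ be a competitive district of area at most $\frac7{12}$. Call a cell *cut* if it meets $D$ and at least 1% of its area lies outside $D$.

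**Observation 1:** At least $n/100$ cells are cut. Indeed, $D$ meets more than $0.6n$ cells, and it covers 99% of at most $\frac7{12}n/0.99<0.59n$ cells.

**Observation 2:** The $3\times3$ block centered on a cut cell contains a length of at least $1/(3q)$ of $\partial D$. To see this, consider the components of $\mathbb R^2\setminus D$ that meet the cell. Each has a connected boundary, because $D$ is connected, and this boundary meets the cell. If one of these boundaries leaves the block, it has length at least $1/q$ inside the block.

Otherwise all of these boundaries lie in the block. None of the components is then the unbounded one, since $D$ has positive area in more than nine cells. Their total area is at least $1/(100q^2)$. By the isoperimetric inequality, their boundaries have total length at least $\sqrt{4\pi}/(10q)>1/(3q)$.

Each point lies in at most 16 closed blocks. Therefore $\operatorname{per}(D)\ge\frac1{16}\cdot\frac{q^2}{100}\cdot\frac1{3q}=\Omega(\sqrt\kappa)$. ∎

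## 5 Dividing a Region with Short Boundaries

The *dyadic squares of level $\ell$* are the closed cells of the $2^\ell\times2^\ell$ grid on $\Omega$. Each has four *children* at the next level. A *tiling* is a finite family of dyadic squares with disjoint interiors. We use the same letter for a tiling $P$ and its union, and write $\operatorname{side}(P)$ for the sum of the side lengths of its squares.

**Theorem 4 (Equipartition).** *Let $R$ be a tiling with connected interior, let $\mu_1,\dots,\mu_m$ be measures with integrable densities, and let $d\ge1$. Then $R$ can be partitioned into districts $D_1,\dots,D_d$ such that, for all $i$ and $t$,*
$$\mu_t(D_i)=\frac{\mu_t(R)}d\qquad\text{and}\qquad\operatorname{per}(D_i)=O\Big(\operatorname{side}(R)+\sqrt{m\operatorname{area}(R)}\Big).$$
*For $R=\Omega$, the districts are simple polygons of perimeter $O(\sqrt m)$.*

The order $\sqrt m$ is optimal for all $d\ge2$ and $m\ge3$. To see this, take as measures the area and the $m-1$ elections given by Theorem 3 with $\delta=\min\{\frac1{10},m^{-1/2}\}$.

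The proof first finds shares that may be disconnected, and then connects all of them at once.

### 5.1 Splitting a tiling

To *subdivide* a square is to replace it by its children. A *split* of a tiling $P$ performs finitely many subdivisions and then distributes the resulting squares between two tilings $P'$ and $P''$. Its *cost* is the total side length of the squares that were subdivided.

**Lemma 2.** *If a split of $P$ subdivides at most $L$ squares of each level, its cost is at most $4\sqrt{L\operatorname{area}(P)}$.*

*Proof.* Let $a=\operatorname{area}(P)$. The subdivided squares of side $h$ contribute at most $\min\{Lh,\ a/h\}$. Use the first bound for $h<\sqrt{a/L}$ and the second otherwise. This gives two geometric series, each with sum at most $2\sqrt{La}$. ∎

**Lemma 3 (Accurate Split).** *Let $\mu=(\mu_1,\dots,\mu_m)$, $\alpha\in[0,1]$ and $\eta>0$. Every tiling $P$ has a split of cost at most $4\sqrt{m\operatorname{area}(P)}$ with $\|\mu(P')-\alpha\mu(P)\|_\infty\le\eta$.*

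*Proof.* We maintain a coefficient $x_Q\in[0,1]$ for each current square $Q$, with $\sum_Qx_Q\mu(Q)=\alpha\mu(P)$. Initially every $x_Q$ equals $\alpha$. Call $Q$ *fractional* if $0<x_Q<1$. Round $\ell=0,1,2,\dots$ has two steps.

1. While more than $m$ squares are fractional, their vectors $\mu(Q)$ are linearly dependent. Move their coefficients along a dependence until one reaches $0$ or $1$.
2. Subdivide every fractional square of level $\ell$. The children inherit its coefficient.

At most $m$ squares of each level are subdivided, so Lemma 2 bounds the cost. After round $\ell$ there are at most $4m$ fractional squares, all of level greater than $\ell$. Their total area tends to zero. Stop at a sufficiently large $\ell$, and let $P'$ consist of the squares with $x_Q=1$. ∎

A *recursive bisection* of $R$ starts from the index interval $\{1,\dots,d\}$, which holds the tiling $R$. An interval $I$ with $|I|\ge2$ splits its tiling, with target proportion $\alpha=\lfloor|I|/2\rfloor/|I|\in[\frac13,\frac12]$. It passes $P'$ to the interval of its first $\lfloor|I|/2\rfloor$ indices, and $P''$ to the interval of the rest. The leaves of this recursion hold tilings $P_1,\dots,P_d$.

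### 5.2 Restoring contiguity

If the shares were connected one at a time, later corridors would have to detour around earlier ones. We avoid this by working with the nested sets $P_1\cup\dots\cup P_i$. Each of them has a short description, and we turn these descriptions into discs by a rule that preserves inclusion.

**Lemma 4 (Contiguity).** *Let $R$ be a tiling with connected interior. Take a recursive bisection of $R$ in which the costs along every root-to-leaf path sum to at most $M$. For every $\eta>0$, there is a partition of $R$ into districts $D_1,\dots,D_d$ with*
$$\operatorname{area}(D_i\triangle P_i)\le\eta\qquad\text{and}\qquad\operatorname{per}(D_i)=O(\operatorname{side}(R)+M).$$
*If $R=\Omega$, the districts are simple polygons.*

*Proof.* We may assume $d\ge2$. For $1\le i<d$, put $U_i=P_1\cup\dots\cup P_i$. We consider only dyadic squares contained in a square of $R$. Such a square is *$i$-mixed* if it overlaps both $U_i$ and $R\setminus U_i$ in positive area. It is *$i$-full* if it lies in $U_i$ and is either a square of $R$ or a child of an $i$-mixed square. The $i$-full squares tile $U_i$.

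**Observation 1:** The $i$-mixed squares have total side length at most $M$. Each of them was subdivided by some interval $I$, and so lies in $\bigcup_{j\in I}P_j$. For it to be $i$-mixed, $I$ must contain both $i$ and $i+1$. All such intervals lie on one root-to-leaf path. It follows that the $i$-full squares have total side length at most $\operatorname{side}(R)+2M$.

Let $\tau$ be a power of $\frac12$ that is at most one sixteenth of the side of every square in $P_1,\dots,P_d$. We define three objects on the grid of mesh $\tau$.

- The *window* $W(Q)$ is the closed square concentric with $Q$, at distance $2\tau$ inside $\partial Q$.
- The *connector* $H(Q)$ has the shape of a letter H. Its bar is the horizontal segment centered at the center of $Q$ and half as long as the side of $Q$. From the ends of the bar, four vertical segments lead to the centers of the four children. Each of these segments is the *stem* of that child. Note that $H(Q)\subset W(Q)$.
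- The *trunk* $T$ is built as follows. In each square of $R$, draw the ring at distance $\tau$ inside its boundary, and a stem from its center down to the ring. When two squares of $R$ share a boundary segment, join their rings by a segment of length $2\tau$ through its midpoint. Extend the stem of one lowest square of $R$ down to a point $z\in\partial R$. This subgraph of the grid is connected because $R$ has connected interior. Let $T$ be a spanning tree of it. Then $T$ contains the stems just drawn and has length $O(\operatorname{side}(R))$.

Define
$$K_i=T\ \cup\bigcup_{Q\ i\text{-mixed}}H(Q)\ \cup\bigcup_{Q\ i\text{-full}}W(Q).$$

**Observation 2:** $K_i$ is contractible. Start with $T$ and add the pieces in order of increasing level. When we reach $Q$, the set built so far meets $W(Q)$ only along the stem of $Q$. This is because the bar and stem of an ancestor run along the boundaries of that ancestor's children, and the rings and their links stay within $\tau$ of the boundaries of the squares of $R$. All other earlier pieces lie in squares that do not overlap $Q$. So we attach either a tree at one point or a square along one segment, and both operations preserve contractibility.

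**Observation 3:** $K_i\subseteq K_{i+1}$ for $i\le d-2$. An $i$-mixed square that is also $(i+1)$-mixed contributes the same connector to both sets. Every other $i$-mixed or $i$-full square $Q$ lies in an $(i+1)$-full square $Q'$, and then $H(Q)\subset W(Q)\subseteq W(Q')$.

Let $N_i$ be the set of points of $R$ within $\ell_\infty$-distance $i\tau/(3d)$ of $K_i$. The set $K_i$ is a contractible subcomplex of the grid, and the radius is less than $\tau/2$. Its neighborhood in the plane is therefore a regular neighborhood, and hence a closed disc. This disc reaches $\partial R$ only around $z$. So $N_i$ is a disc bounded by a short segment of $\partial R$ and a polygonal arc $\Gamma_i$ through the interior of $R$.

The sets $K_i$ are nested and the radii increase strictly. Hence $\Gamma_{i-1}$ runs through the interior of $N_i$, and cuts it into $N_{i-1}$ and a second disc, which we call $D_i$. Put $D_1=N_1$, and let $D_d$ be the closure of $R\setminus N_{d-1}$. The interior of $D_d$ is connected, because a path in the interior of $R$ that enters $N_{d-1}$ can be diverted alongside $\Gamma_{d-1}$. If $R$ is a disc, then so is $D_d$.

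Each grid edge on the trunk, on a connector, or on the boundary of a window contributes $O(\tau)$ to the length of $\Gamma_i$. By Observation 1, this length is $O(\operatorname{side}(R)+M)$. The boundary of a district lies in two such arcs and $\partial R$, which gives the perimeter bound. Finally, $N_i\triangle U_i$ lies within distance $2\tau$ of the same grid edges. Its area is $O(\tau(\operatorname{side}(R)+M))$, which is at most $\eta/2$ for small $\tau$. ∎

### 5.3 Proof of Theorem 4

Add area to the list of measures, and perform a recursive bisection using Lemma 3 with very small errors. A tiling at depth $j$ then has area at most $0.7^j\operatorname{area}(R)$. The costs along any path sum to at most
$$M=\sum_{j\ge0}4\sqrt{(m+1)\,0.7^j\operatorname{area}(R)}=O\big(\sqrt{m\operatorname{area}(R)}\big).$$
Lemma 4 now gives districts with the required perimeters, and with measures as close to $\mu_t(R)/d$ as we wish. We remove the remaining error in Appendix A.1. ∎

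**Running time.** Suppose that the densities are rational and constant on precincts given as rational polygons. The construction above reaches error $\eta$ in time polynomial in the input size, $m$, $d$ and $\log(1/\eta)$. Step 1 of Lemma 3 amounts to finding a vertex of a linear program, each round adds $O(m)$ squares, and both the number of rounds and $\log(1/\tau)$ are polynomial. We make no such claim for the exact version.

## 6 Upper bounds

**Theorem 5 (All Districts Competitive).** *Consider any state with $m$ elections, tied or not, and any $d\ge2$.*

*(a) There is a $d$-districting with exactly equal populations in which every district has exactly the statewide vote shares in all $m$ elections, and $J=O(dm)$.*

*(b) For $0<\delta\le\frac1{10}$ and $\varepsilon>0$, there is an $\varepsilon$-valid $d$-districting in which every district $D$ satisfies $|g(D)/\rho(D)-g(\Omega)|\le\delta$ in all $m$ elections, and $J=O(d\,\delta^{-2}\log(2+m\delta^2))$.*

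**Theorem 6 (Some Districts Competitive).** *Consider one election with $|g(\Omega)|<2\delta<1$. For $1\le k\le d$ and $\varepsilon>0$, there is an $\varepsilon$-valid $d$-districting in which $k$ districts are $\delta$-VBC and have $J=O(k)$, while all other districts have $J=O(1)$. The same holds with swing districts, if $|g(\Omega)|<S(\Omega)$ and $S$ has positive density wherever $\rho$ does.*

For Theorem 5(a), apply Theorem 4 to population, area and the $m$ margins. Each district has area $1/d$ and perimeter $O(\sqrt m)$. Part (b) needs a cheaper split.

### 6.1 Using the width of the vote band

We use Spencer's theorem [20], together with the bound of Lovász, Spencer and Vesztergombi on linear discrepancy [16], in the following form. For every matrix $X\in[-1,1]^{r\times n}$ and every $x\in[0,1]^n$, some $y\in\{0,1\}^n$ satisfies
$$\|X(x-y)\|_\infty=O\big(\sqrt{n\log(2+r/n)}\big).\tag{1}$$

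**Lemma 5 (Rough Split).** *Let $P$ be a tiling with $\rho(P)>0$, and let $g_1,\dots,g_m$ be margins. Let $\alpha\in[\frac13,\frac12]$, $0<\gamma\le1$ and $\eta>0$. There is a split of cost $O\big(\gamma^{-1}\sqrt{\log(2+m\gamma^2)\operatorname{area}(P)}\big)$ such that*

- $|\rho(P')-\alpha\rho(P)|\le\eta$,
- $|\operatorname{area}(P')-\alpha\operatorname{area}(P)|\le\gamma\operatorname{area}(P)$,
- $|g_t(P')-\alpha g_t(P)|\le\gamma\rho(P)$ *for all $t$.*

*Proof.* Let $L=\lceil C\gamma^{-2}\log(2+m\gamma^2)\rceil$ for a large absolute constant $C$. Define the weight $\nu=\rho/\rho(P)+\operatorname{area}/\operatorname{area}(P)$, so that $\nu(P)=2$. Subdivide squares of weight more than $1/L$ until none remains. This process ends because small squares have small weight. It subdivides at most $2L$ squares of each level, so Lemma 2 bounds its cost.

Start with each square in its own group, and merge two groups whenever their total weight is at most $1/L$. At the end at most one group has weight at most $1/(2L)$, so there are at most $4L+1$ groups. Add empty groups until there are $5L$.

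For each group $G$, form a column with the $m+2$ entries
$$\frac{L\rho(G)}{\rho(P)},\qquad\frac{L\operatorname{area}(G)}{\operatorname{area}(P)},\qquad\frac{Lg_t(G)}{\rho(P)}\quad(1\le t\le m).$$
These lie in $[-1,1]$. Apply (1) with $x=(\alpha,\dots,\alpha)$, and let $P'$ be the union of the selected groups. For large $C$, the error in area is at most $\frac\gamma5\operatorname{area}(P)$, and the errors in population and margins are at most $\frac\gamma5\rho(P)$.

It remains to correct the population. One of $P',P''$ has at least its target population, and that target is at least $\rho(P)/3$. Its excess is thus a fraction $\theta\le3\gamma/5$ of its population. Apply Lemma 3 to it, with proportion $\theta$ and the two measures $\rho$ and area, and move the resulting piece to the other side. This costs $O(\sqrt{\operatorname{area}(P)})$.

Up to arbitrarily small errors, the move corrects the population and transfers area at most $\frac{3\gamma}5\operatorname{area}(P)$. Since $|g_t|\le\rho$, it changes each margin by at most $\frac\gamma5\rho(P)$, again up to a small error. All three bounds follow. ∎

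*Proof of Theorem 5(b).* Perform a recursive bisection of $\Omega$. At depth $j$, use Lemma 5 with $\gamma_j=\frac\delta{80}\,0.9^j$ and a very small $\eta$. Note that $\sum_j\gamma_j=\delta/8$.

A tiling at depth $j$ has area at most $(\frac23+\gamma_0)^j\le0.7^j$. The costs along any path therefore sum to
$$O\Big(\delta^{-1}\sqrt{\log(2+m\delta^2)}\ \sum_{j\ge0}\big(\sqrt{0.7}/0.9\big)^j\Big)=O\Big(\delta^{-1}\sqrt{\log(2+m\delta^2)}\Big).$$

Both target proportions at each step are at least $\frac13$. Hence every $P_i$ has area at least $\frac1d\prod_j(1-3\gamma_j)\ge0.9/d$. For the same reason, each margin per voter changes by at most $4\gamma_j$ at depth $j$, and by at most $\delta/2$ in total. The populations are arbitrarily close to $1/d$. Applying Lemma 4 with a small enough $\eta$ completes the proof. ∎

### 6.2 Confining the cost to $k$ districts

With one election, we can find a single compact region that is competitive and holds $k$ districts' worth of people.

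*Proof of Theorem 6.* Put $s=2\delta\rho$ in the vote-band case and $s=S$ in the swing case. In both cases a region $D$ is competitive when $|g(D)|\le s(D)$. Since $\rho$ is absolutely continuous with respect to $s$, there is a $\sigma>0$ such that $\rho(D)\ge1/(2d)$ implies $s(D)\ge\sigma$. Let $\theta=g(\Omega)/s(\Omega)\in(-1,1)$ and $f=g-\theta s$. Then $f(\Omega)=0$ and $|f|\le2\rho$.

If $k=d$, put $R=\Omega$ and go to the last paragraph. Otherwise fix a small $\eta>0$, and a level $\ell\ge1$ at which every dyadic square has population at most $\eta$. Moore's closed version of the Hilbert curve [17] orders these squares cyclically, so that consecutive squares share a side and the squares inside any larger dyadic square are consecutive. Call a set of consecutive squares a *run*.

**Observation 1:** Every run has connected interior, and its maximal dyadic squares form a tiling $P$ with $\operatorname{side}(P)\le12\sqrt{\operatorname{area}(P)}$. At each level at most two dyadic squares lie partly in the run, and each of them has at most three children inside it. So $P$ has at most six squares of each level, and its side lengths sum to at most twelve times the largest one. In particular, every run has $J\le48^2$.

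Lay the squares in order around a circle of length $1$. Give each an arc whose length is its population, and spread its $f$-mass uniformly on that arc. The $f$-mass of the arc $[t,t+k/d]$ is continuous in $t$ and has average zero, so it vanishes for some $t$.

Cut the circle at $t$ and at $t+j/d$ for $k\le j<d$. Move each cut by at most $\eta$, so that it falls between two squares. We obtain $d-k$ runs with population within $2\eta$ of $1/d$, which become districts. We also obtain a run $R$ with $|\rho(R)-k/d|\le2\eta$ and $|f(R)|\le4\eta$.

**Observation 2:** $R$ is competitive when $\eta$ is small. Indeed, $s(R)\ge\sigma$, and $4\eta\le(1-|\theta|)\sigma$ gives $|g(R)|\le|\theta|s(R)+4\eta\le s(R)$.

Divide $R$ into $k$ districts by Theorem 4, using the measures $\rho$, $g$, $s$ and area. Each district is competitive, has area $\operatorname{area}(R)/k$, and has perimeter $O(\sqrt{\operatorname{area}(R)})$. Thus $J=O(k)$. The plan is $\varepsilon$-valid for small $\eta$. ∎

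The objective in [9] uses the sum of the ratios. Theorems 2 and 6, together with $J\ge4\pi$, also settle this version for one election.

**Corollary 1.** *For $m=1$ and the parameters of Theorem 1, the price defined with $\sum_iJ(D_i)$ in place of $\max_iJ(D_i)$ is $\Theta(d+k^2)$.*

So the average ratio can be kept bounded in every tied state exactly when $k=O(\sqrt d)$.

## 7 Discussion

**The role of contiguity.** If districts may be disconnected, all of them can match the state in $m$ elections to any accuracy with $J=O(m)$, as we show in Appendix A.2. The factor $d$ in Theorem 1 is therefore due to contiguity.

**Convex districts are not a substitute.** Put the two parties in discs of radius $\lambda$ centered at $(\frac14,\frac12)$ and $(\frac34,\frac12)$, and let $d=3$. If all three districts are convex and competitive, each contains a segment joining the discs. The middle district meets the line $x=\frac12$ in length at most $2\lambda$, so by convexity its area is $O(\lambda)$. Its ratio is unbounded as $\lambda\to0$, whereas Theorem 5 gives a bounded ratio.

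**Other outlines.** Any simple polygon is the image of the square under a piecewise linear homeomorphism, which changes lengths and areas by bounded factors. Theorem 1 therefore holds for any such state, with constants that depend only on its outline.

**Limits of the model.** The lower bounds apply to plans built from whole polygonal precincts, since those are a special case. The upper bounds cut precincts and use very thin corridors, and their constants are large. They do not conflict with the NP-hardness result of [9], and we do not propose the resulting maps for use. The choice of score also matters, and Duchin and Tenner [11] discuss the weaknesses of scores based on perimeter.

## 8 Conclusion

In the continuous model, the worst-case cost of competitiveness in a tied state is proportional to the number of competitive districts when only one election is considered. Once a second election is added, a single competitive district can be as costly as a fully competitive plan. These bounds do not explain why one particular state is cheaper than another, as Arizona appears to be cheaper than North Carolina in [9]. That would require bounds that depend on the given electorate.

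## References

[1] B. Alexeev and D. G. Mixon. An impossibility theorem for gerrymandering. *Amer. Math. Monthly*, 2018.

[2] B. Alexeev and D. G. Mixon. Compact majority-minority districts almost never exist. arXiv:2408.05832, 2024.

[3] N. Alon. Splitting necklaces. *Adv. Math.*, 1987.

[4] N. Alon and A. Graur. Efficient splitting of measures and necklaces. arXiv:2006.16613, 2020.

[5] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.

[6] S. Bespamyatnikh, D. Kirkpatrick and J. Snoeyink. Generalizing ham sandwich cuts to equitable subdivisions. *Discrete Comput. Geom.*, 2000.

[7] P. V. M. Blagojević and P. Soberón. Thieves can make sandwiches. *Bull. London Math. Soc.*, 2018.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[9] G. Chuang, O. Hanguir and C. Stein. Drawing competitive districts in redistricting. arXiv:2404.10964, 2024.

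[10] D. DeFord, M. Duchin and J. Solomon. A computational approach to measuring vote elasticity and competitiveness. *Statistics and Public Policy*, 2020.

[11] M. Duchin and B. E. Tenner. Discrete geometry for electoral geography. arXiv:1808.05860, 2018.

[12] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

[13] T. P. Hill. Determining a fair border. *Amer. Math. Monthly*, 1983.

[14] H. Ito, H. Uehara and M. Yokoyama. 2-dimension ham sandwich theorem for partitioning into three convex pieces. *Proc. JCDCG 1998*, 2000.

[15] M. Kiwi, D. A. Spielman and S.-H. Teng. Min-max-boundary domain decomposition. *Theoret. Comput. Sci.*, 2001.

[16] L. Lovász, J. Spencer and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.

[17] E. H. Moore. On certain crinkly curves. *Trans. Amer. Math. Soc.*, 1900.

[18] T. Sakai. Balanced convex partitions of measures in $\mathbb R^2$. *Graphs Combin.*, 2002.

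[19] P. Soberón. Gerrymandering, sandwiches, and topology. *Notices Amer. Math. Soc.*, 2017.

[20] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 1985.

[21] D. Steurer. Tight bounds for the min-max boundary decomposition cost of weighted graphs. arXiv:cs/0606001, 2006.

[22] A. H. Stone and J. W. Tukey. Generalized "sandwich" theorems. *Duke Math. J.*, 1942.

[23] G. Zumbusch. On the quality of space-filling curve induced partitions. *Z. Angew. Math. Mech.*, 2001.

## A Further Proofs

### A.1 Exact shares in Theorem 4

We reserve $m$ tiny squares in advance, and use them to adjust each arc $\Gamma_i$ separately.

*Proof.* Add area to the measures, and discard any measure that is a linear combination of the others on $R$. We may thus assume that the densities are linearly independent on $R$, and we still write $m$ for their number. Let $\varphi:R\to\mathbb R^m$ be the vector of densities.

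Almost every point of $R$ is a Lebesgue point of $\varphi$ and lies on no dyadic grid line. By independence, the values of $\varphi$ at these points span $\mathbb R^m$. Choose such points $x_1,\dots,x_m$ so that the matrix $\Phi$ with columns $\varphi(x_j)$ is invertible.

Let $Z_j$ be the dyadic square of side $h$ containing $x_j$. For small $h$, these squares are distinct, each lies properly inside a square of $R$, and $mh^2<\operatorname{area}(R)$. Moreover
$$e(h):=\sum_j\int_{Z_j}\|\varphi-\varphi(x_j)\|_\infty=o(h^2).$$

Subdivide $R$ until the $Z_j$ appear. This subdivides at most $m$ squares of each level, so it costs at most $4\sqrt{m\operatorname{area}(R)}$. Remove the $Z_j$, and call the remaining tiling $R^-$. Run the recursive bisection of Section 5.3 on $R^-$, a step that does not need connectivity. We can ensure that $\|\mu(U_i)-\frac id\mu(R^-)\|_\infty\le\eta$ for all $i$.

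Now carry out the construction of Lemma 4 on $R$, with $\tau\le h/(16d)$ and two changes.

1. Every square subdivided in order to isolate the $Z_j$ is declared $i$-mixed for all $i$. This adds $4\sqrt{m\operatorname{area}(R)}$ to $M$ and preserves Observations 2 and 3 of that lemma. Each $K_i$ now meets $W(Z_j)$ only along the stem of $Z_j$.
2. For each $i$, choose a vector $t^i\in[-\frac1{3d},\frac1{3d}]^m$. For each $j$, add to $K_i$ the rectangle of points of $W(Z_j)$ within distance $(\frac id+t^i_j)h$ of the side of $Z_j$ at which its stem begins.

Each rectangle lies in its own window and is attached along a stem, so $N_i$ remains a disc. The rectangles grow with $i$ for every choice of the vectors $t^i$, so the sets $K_i$ remain nested. We therefore still obtain districts as in Lemma 4. The rectangles lengthen each $\Gamma_i$ by $O(mh)=O(\sqrt{m\operatorname{area}(R)})$.

The vector $\mu(N_i)$ depends continuously on $t^i$, and not on the other vectors. It satisfies
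$$\mu(N_i)-\tfrac id\mu(R)=h^2\Phi t^i+E_i(t^i),\qquad\|E_i(t^i)\|_\infty\le2e(h)+\eta+o(1),$$
where the last term tends to zero with $\tau$, uniformly in $t^i$.

Choose $h$, then $\eta$, then $\tau$, so small that $\|h^{-2}\Phi^{-1}E_i(t)\|_\infty\le\frac1{3d}$ for all $i$ and $t$. The continuous map $t\mapsto-h^{-2}\Phi^{-1}E_i(t)$ then sends the cube $[-\frac1{3d},\frac1{3d}]^m$ into itself. By Brouwer's theorem it has a fixed point, which we take as $t^i$. Then $\mu(N_i)=\frac id\mu(R)$ for every $i<d$, and hence $\mu(D_i)=\mu(R)/d$ for every $i$. ∎

### A.2 Dropping contiguity

**Proposition 1.** *For any $m$ measures on $\Omega$, any $d$ and any $\eta>0$, there is a partition of $\Omega$ into tilings $P_1,\dots,P_d$, possibly disconnected, with $\|\mu(P_i)-\mu(\Omega)/d\|_\infty\le\eta$ and $J(P_i)=O(m)$.*

*Proof.* Use the recursive bisection of Section 5.3. When splitting a tiling $P$, add one further measure, with density $1/h$ on each square of $P$ of side $h$. Its total mass is $\operatorname{side}(P)$.

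A square of $P'$ is either an undivided square of $P$, whose side length equals its mass, or a child of a subdivided square. Up to an arbitrarily small error, it follows that
$$\operatorname{side}(P')\le\alpha\operatorname{side}(P)+2\cdot\text{cost},$$
and likewise for $P''$ with $1-\alpha$.

The cost at an interval $I$ is $O(\sqrt{m|I|/d})$. So the quantity $\operatorname{side}(P)/|I|$, which starts at $1/d$, grows by $O(\sqrt{m/(d|I|)})$ at that step. The sizes $|I|$ decrease geometrically along every path, so $\operatorname{side}(P_i)=O(\sqrt{m/d})$. Since $\operatorname{per}(P_i)\le4\operatorname{side}(P_i)$ and $\operatorname{area}(P_i)\ge1/(2d)$, we get $J(P_i)=O(m)$. ∎
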